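# Resonance Limits Leapfrog Sampling under Relaxed Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint relaxation replaces a constraint $\nu(\theta)=0$ by the kernel $\exp(-\|\nu(\theta)\|_1/\lambda)$, so that standard Hamiltonian Monte Carlo software can be used. The relaxed posterior has width $\lambda$, which suggests a cost of order $\lambda^{-1}$ gradient evaluations per effective sample. We show that the cost is polynomially larger for the no-U-turn sampler, and for every leapfrog sampler that discards the part of a trajectory beyond a large energy error. Take orthogonal affine constraints, the identity mass matrix, and an unconstrained log-posterior whose normal derivative is nonzero somewhere on the constrained space. Then every step size and every stopping rule costs at least $\lambda^{-4/3}$, up to logarithms. For one fixed smooth, strongly log-concave model, the bound rises to $\lambda^{-3/2}$. The cause is arithmetic. Leapfrog trajectories are nearly straight paths on an infinite translation surface, and the likelihood slowly turns them through rational directions in which the energy cannot stay bounded.

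## 1. Introduction

Equality constraints are common in statistical models, and they complicate posterior sampling. Duan, Young, Nishimura and Dunson (2020) proposed replacing the constraint by an exponential kernel of width $\lambda$. The relaxed posterior approaches the constrained one as $\lambda\to0$, and it can be passed to general-purpose Hamiltonian Monte Carlo software. How far $\lambda$ can be reduced is therefore a computational question.

Section S3 of the arXiv version of that paper addresses this question through the Hessian of the log-density. The analysis suggests a leapfrog step size $\epsilon$ of order $\lambda^{1/2}$, and it places no restriction involving $\lambda$ when the constraints are affine. The Hessian, however, does not register the kink of the kernel. A more cautious guess is $\epsilon\asymp\lambda$, the scaling for smooth posteriors concentrated near a manifold (Au, Graham and Thiery, 2023).

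There is related work on both kinks and resonances. Presman and Xu (2023) recommend squared distances in constraint relaxation because they behave better in gradient-based samplers. Dinh, Ho and Nguyen (2024) show that crossing a kink produces an energy error of first order in the step size. Here that error is of order $\epsilon/\lambda$, which is consistent with the guess $\epsilon\asymp\lambda$. But a trajectory of unit duration makes about $1/\lambda$ crossings, and a local estimate cannot tell whether their errors cancel. For targets with Lipschitz gradient, Lee, Shen and Tian (2021) prove lower bounds for leapfrog samplers. Bou-Rabee (2026) constructs, for each prescribed step size, a target on which a class of randomized samplers costs the $2/3$ power of the condition number, up to logarithms. In our setting the target is given in advance, and the user may tune the step size and choose the trajectory length adaptively.

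The main contribution of this article is a stability bound that holds for individual trajectories. Suppose the constraint is locally affine and the likelihood and prior push across it. If $\epsilon$ exceeds a constant times $\lambda^{4/3}$, then no trajectory can remain in that region with bounded energy for longer than a constant times $\lambda^{1/3}$ (Theorem 1). For samplers that stop at divergences, this gives a cost of at least $\lambda^{-4/3}$ (Theorem 2), and at least $\lambda^{-3/2}$ in a fixed example (Theorem 3), both up to logarithms. Without the push, the errors cancel almost completely (Proposition 1).

The proof uses the parabola surface of Hooper (2014), who determined its symmetries and its escaping directions for straight lines. Escaping orbits of a lattice version of our recursion, without forcing, were found by Alwani and Vivaldi (2018). We represent the forced leapfrog recursion on Hooper's surface and prove an escape estimate for curved paths that is uniform over the resonant directions.

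## 2. Leapfrog Dynamics under Constraint Relaxation

### 2.1 Notation and Framework

Let $\mathcal D=\{\theta\in\mathbb R^r:\nu_1(\theta)=\dots=\nu_s(\theta)=0\}$, with $s<r$. The relaxed posterior is
$$
\tilde\pi_\lambda\propto e^{-U},\qquad U=V+\lambda^{-1}\sum_{j=1}^s|\nu_j|,
$$
where $e^{-V}$ is proportional to the likelihood times the unconstrained prior. We assume that $V$ and the $\nu_j$ are continuously differentiable, that $V\ge0$ grows at least linearly at infinity, and that the $\nabla\nu_j$ are independent on $\mathcal D$. We also assume that $\tilde\pi_\lambda$ converges weakly to a law with support $\mathcal D$. For affine constraints, and in all examples below, this follows by dominated convergence.

Let $M$ be the mass matrix and $B=M^{-1}$. After rescaling $\epsilon$, we may take $\|B\|=1$. Leapfrog iterates satisfy
$$
\theta_{n\pm1}=\theta_n\pm\epsilon Bp_n-\tfrac12\epsilon^2B\nabla U(\theta_n),\tag{1}
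$$
and have energy $H_n=U(\theta_n)+p_n^TBp_n/2$. Any measurable convention may be used for $\nabla U$ at a kink. The leapfrog map preserves volume, so a trajectory started in equilibrium almost surely never lands on a given hyperplane. The letters $c,C$ denote positive constants that may depend on the model, but not on $\lambda$ or on the tuning of the sampler.

### 2.2 Constructing the Normal Recursion

**Definition 1.** A set $O$ is a *tilted patch*, with constants $\kappa,g>0$, if $\nu_1$ agrees near $O$ with an affine function of gradient $a$, $\kappa=a^TBa$, and throughout $O$
$$
a^TB\nabla\nu_j=0\quad(j\ge2),\qquad g/2\le-\kappa^{-1}a^TB\nabla V\le g .
$$

The constraints may be relabelled and their signs changed. Thus, for $M=I$ and affine constraints with orthogonal gradients, a small ball about any point of $\mathcal D$ where $\nabla V$ is not tangent to $\mathcal D$ is a tilted patch. A simple case is $V(\theta)=\|\theta-\bar\theta\|^2/2$ with $\bar\theta\notin\mathcal D$.

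For a trajectory in a tilted patch, put
$$
x_n=\frac{\lambda\nu_1(\theta_n)}{\kappa\epsilon^2},\qquad v_n=x_{n+1}-x_n,\qquad \sigma_n=\operatorname{sign}(x_n),\qquad f_n=-\frac{\lambda}{\kappa}a^TB\nabla V(\theta_n).
$$
Then (1) gives the exact recursion
$$
v_n-v_{n-1}=-\sigma_n+f_n,\tag{2}
$$
with $\eta/2\le f_n\le\eta$, where $\eta=g\lambda$. The kernel changes $v_n$ by integers. Hence $v_n$ modulo one is moved only by the small forces $f_n$, and always in the same direction.

## 3. Theory

We begin with the surface of Hooper (2014), rescaled vertically. Let $\varphi$ be the piecewise linear function equal to $X^2/2$ at the integers. Put
$$
P_+=\{(X,Y):Y\ge\varphi(X)\},\qquad P_-=-P_+ .
$$
The edge $e_k$ of $P_+$ above $[k,k+1]$ has slope $k+1/2$. Glue each $e_k$ to $-e_k$ by a translation and remove the vertices. Slopes, lengths and areas are well defined on the resulting surface $S$. An *affine automorphism* is a homeomorphism of $S$ that is affine in local coordinates.

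**Lemma 1** (Hooper, 2014). *Let $G$ be the group of matrices in $SL_2(\mathbb Z)$ whose upper right entry is divisible by $4$. Every element of $G$ is the derivative of an affine automorphism of $S$.*

The recursion (2) can be drawn on $S$. The part of $P_+$ above $e_k$ and the part of $P_-$ below $-e_k$ form a vertical strip $\Sigma_k$. Give it coordinates $(h,x)\in[0,1]\times\mathbb R$, where $h$ is the horizontal distance from its left side and $x$ is the signed height above the glued edge. For $x\neq0$, the point $(1,x)$ of $\Sigma_k$ is the point $(0,x)$ of $\Sigma_{k+\operatorname{sign}(x)}$.

Choose any integer $k_0$ and put $k_n=k_{n-1}+\sigma_n$. The segments from $(0,x_n)$ to $(1,x_{n+1})$ in $\Sigma_{k_n}$ join into a continuous path $\Gamma$. Their slopes satisfy
$$
\alpha_n=v_n+k_n+\tfrac12,\qquad \alpha_n-\alpha_{n-1}=f_n.\tag{3}
$$
The kink has been absorbed into the gluing, and only the smooth force bends the path.

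Let $\mathcal F_Q$ be the set of rationals whose reduced denominator is divisible by $4$ and at most $Q$. The next lemma says that a trajectory of bounded energy cannot pass through these values.

**Lemma 2.** *Let $m\ge1$ be an integer. Suppose that nonzero reals $x_0,\dots,x_N$ satisfy (2), with $|f_n|\le\eta$, $|v_n|\le m$ and $|x_n|\le m^2$. Put*
$$
Q=\frac{\eta^{-1/3}}{20m},\qquad N_*=\lceil216\,Qm^2\rceil .
$$
*Then $\operatorname{dist}(v_j,\mathcal F_Q)>\eta$ whenever $N_*\le j\le N-N_*$.*

On a tilted patch, $v_n$ is driven through these values. This gives the main result.

**Theorem 1.** *Let $O$ be a tilted patch with $g\lambda\le1/4$, let $E>0$, and put $C_0=2100\,(E/\kappa)^{1/2}$. Suppose that*
$$
\epsilon\ge C_0\,g^{1/3}\lambda^{4/3}.
$$
*Then every leapfrog trajectory $\theta_0,\dots,\theta_N$ in $O\setminus\{\nu_1=0\}$ with $\max_nH_n\le E$ satisfies*
$$
N\epsilon\le C_0\,g^{-2/3}\lambda^{1/3}.
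$$

The tilt is weaker than the force of the kernel by a factor of order $\lambda$. It is nevertheless essential, as the untilted normal motion shows.

**Proposition 1.** *Let $U(\theta)=|\theta|/\lambda$ on $\mathbb R$, let $M=1$, and start in equilibrium. Uniformly in $\epsilon\le\lambda$ and $N\ge2$,*
$$
\max_{0\le n\le N}\big|H_n^{1/2}-H_0^{1/2}\big|=O_P\big((\epsilon/\lambda)\log^2N\big).
$$

Without a tilt, the step size $\lambda/\log^3(1/\lambda)$ is therefore stable for any polynomial number of steps. With a fixed nonzero tilt, the same step size cannot keep the energy bounded in the patch for a time much longer than $\lambda^{1/3}$. All proofs are in the appendices.

## 4. Posterior Computation

**Definition 2.** A *guarded sampler* with threshold $\Delta\ge1$ and step size $\epsilon$ is a $\tilde\pi_\lambda$-reversible Markov chain of the following form. From $\theta_0$, draw $p_0\sim\mathrm{No}(0,M)$, take a total of $L$ leapfrog steps forwards or backwards, and move to a computed point $\theta_J$. Any adaptive, randomized rule may choose $L$ and $J$, provided that
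$$
H_n\le H_0+\Delta+\xi\quad\text{for all $n$ between $0$ and $J$},
$$
where $\xi\ge0$ is a random variable with $\Pr(\xi>t)\le e^{-t}$.

The no-U-turn sampler of Hoffman and Gelman (2014) is guarded: $\Delta$ is its divergence threshold and $\xi$ comes from the slice variable. Its multinomial version with a divergence check is guarded with $\xi=0$.

We measure cost by the number of gradient evaluations per relaxation time,
$$
\mathcal C=\frac{\mathbb E(1+L)}{\mathrm{gap}},\qquad 
\mathrm{gap}=\inf_\psi\frac{\mathbb E\{\psi(\theta_J)-\psi(\theta_0)\}^2}{2\operatorname{var}\psi(\theta_0)},
$$
where $\theta_0\sim\tilde\pi_\lambda$. The worst integrated autocorrelation time is $2/\mathrm{gap}-1$. A trajectory that stops early is charged only for the steps it takes. Write $\Lambda=\Delta+\log(1/\lambda)$.

**Theorem 2.** *Suppose that a fixed closed ball centred on $\mathcal D$ is a tilted patch. There is $c>0$ such that, for $\lambda\le c$, every guarded sampler with $\epsilon\le c\lambda^{1/2}$ satisfies*
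$$
\mathcal C\ge c\,\Lambda^{-2}\lambda^{-4/3}.
$$
*If $\nu_1$ is affine on all of $\mathbb R^r$, the bound holds for every $\epsilon>0$. The constant depends on $M$ only through $g$ and a lower bound on $\kappa$.*

The width of the posterior does not explain this bound. For quadratic $V$ and affine constraints, the Gaussian kernel $\exp\{-\sum_j\nu_j^2/(2\lambda^2)\}$ has the same width. The leapfrog map is then linear, and it is stable for all time at $\epsilon=c\lambda$ (Neal, 2011).

Theorem 2 is asymptotic, and its constants are not optimized. It needs a flat piece of the constraint, so it does not cover spheres or Stiefel manifolds. It also does not cover samplers that inspect the energy only at the endpoint, since a trajectory might return to low energy after diverging.

## 5. A Bent Curve in the Plane

A globally affine constraint can be handled by a mass matrix that rescales the normal direction. A single bend defeats this remedy.

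Let $\theta=(y,z)$ and $\nu_1=z-\chi(y)$, where $\chi$ is smooth and $\chi(y)=|y|$ for $|y|\ge1$. Choose a smooth $V$, as in Section 2.1, that equals $2-\nu_1$ near the closed discs of radius $1/2$ about $(\pm2,2)$. Both discs are tilted patches with $g=1$, for every $M$. Their normals $a_\pm=(\mp1,1)$ satisfy
$$
a_+^TBa_++a_-^TBa_-=2\operatorname{tr}B\ge2,
$$
so one of the discs has $\kappa\ge1$. For $\epsilon\le c\lambda^{1/2}$, Theorem 2 thus holds uniformly over all constant mass matrices, including those chosen as functions of $\lambda$.

## 6. A Strongly Log-Concave Model on a Line

A weaker tilt lowers the critical step size in Theorem 1, because the trajectory spends longer near each resonance. A smooth likelihood can contain tilts of every small size.

Let $\theta=(z_1,\dots,z_5,y)$ and $\nu_j=z_j$, so that $\mathcal D$ is a line in $\mathbb R^6$. Put
$$
V(\theta)=1+\tfrac12\|\theta\|^2-\delta\,\omega(y)\sum_{j=1}^5\sin z_j,\qquad \omega(y)=e^{-1/y}\mathbf 1_{y>0}.\tag{4}
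$$
Fix $\delta\in(0,1/5]$ small enough that the eigenvalues of $\nabla^2V$ lie in $[1/2,3/2]$ everywhere. The function $V$ is infinitely differentiable and depends on neither $\lambda$ nor $\epsilon$.

**Theorem 3.** *For the model (4) with $M=I$, there is $c>0$ such that, for $\lambda\le c$, every guarded sampler with any step size satisfies*
$$
\mathcal C\ge c\,\Lambda^{-6}\lambda^{-3/2}.
$$

If the $1/\lambda$ crossing errors of size $\epsilon/\lambda$ behaved like independent centred variables, their sum would be of order one at $\epsilon=\lambda^{3/2}$. This heuristic suggests that the exponent in Theorem 3 is the correct one. We do not prove a matching upper bound.

## Appendix A. Proof of the Main Theorem

*Proof of Lemma 1.* We recall the argument in our normalization, since its ingredients are used below. There are three basic automorphisms.

The map $\iota(X,Y)=(-X,-Y)$ exchanges the polygons and has derivative $-I$.

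The map $T$ sends each $\Sigma_k$ to $\Sigma_{k+1}$ and preserves $(h,x)$. On $P_+$ it is $(X,Y)\mapsto(X+1,Y+X+1/2)$, and its derivative is $\begin{pmatrix}1&0\\1&1\end{pmatrix}$.

For $j\ge0$, the set $\{j^2/2<|Y|<(j+1)^2/2\}$ is a horizontal cylinder of height $j+1/2$. Its circumference is $4j+2$, because a chord of length $2(j+h)$ in $P_+$ closes up with a chord of length $2(j+1-h)$ in $P_-$. The ratio of circumference to height is always $4$. One full twist in every cylinder therefore defines an automorphism $W$ with derivative $\begin{pmatrix}1&4\\0&1\end{pmatrix}$.

These three derivatives generate $G$. Indeed, let $(q,b)^T$ be the second column of an element of $G$, so that $4\mid q$ and $b$ is odd. Left multiplication allows the moves $q\mapsto q\pm4b$ and $b\mapsto b\pm q$. If $q\ne0$, one of them reduces $|q|+|b|$, because $|q|\ne2|b|$. When $q=0$, the matrix is, up to sign, a power of the derivative of $T$. ∎

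*Proof of Lemma 2.* Suppose that $v_j$ is within $\eta$ of $\mathcal F_Q$. Adding a multiple of $1/2$ preserves $\mathcal F_Q$. We may therefore choose $k_0$ so that
$$
|\alpha_j-b/q|\le\eta,\qquad 2\le b/q<3,\qquad 4\mid q,\qquad q\le Q,
$$
with $b/q$ reduced. Put $R=6m$ and $N_0=6qR^2\le N_*$. Parametrize $\Gamma$ by horizontal distance $t$, with $t=0$ at the start of segment $j$. By (3) and $\eta\le(20qm)^{-3}$, its slope satisfies
$$
|\alpha(t)-b/q|\le\eta(|t|+2)\le1\qquad(|t|\le N_0).\tag{5}
$$

*Step 1: the path lies in a small set.* By (5), the slopes lie in $[1,4]$, so $|k_n+1/2|\le m+4$. Along the path, $|Y|\le(m+9/2)^2/2+m^2<R^2/2$. Thus the path lies in
$$
K=\{|Y|<R^2/2\}.
$$
Since $\varphi(X)\ge X^2/2$, the area of $K$ is at most $4R^3/3$. By the cylinder decomposition, every horizontal leaf that meets $K$ lies in $K$ and has length at most $4R$.

*Step 2: make the resonant direction vertical.* By Lemma 1, there is an area-preserving automorphism $A$ with derivative
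$$
\begin{pmatrix}b&-q\\b'&q'\end{pmatrix},\qquad bq'+qb'=1.
$$
We can change $b'$ by multiples of the odd integer $b$, so we take $\beta=b'/b\in(-1/2,1/2)$. Every leaf of slope $\beta$ that meets $AK$ lies in $AK$ and has horizontal length at most $4Rb\le12qR$.

Put $Z=Y-\beta X$ on each polygon. Along $A\Gamma$,
$$
\frac{dZ}{dt}=\frac{\alpha(t)}b\ge\frac1{3q},\qquad 
\Big|\frac{dX}{dt}\Big|=|b-q\alpha(t)|\le q\eta(|t|+2).\tag{6}
$$
We may assume that $A\Gamma(0)\in P_+$. Otherwise use the path $\iota A\Gamma(-t)$ and the set $\iota AK$, which have the same properties.

*Step 3: compare areas.* For $\zeta\ge0$, let $w(\zeta)$ be the horizontal length of the chord $P_+\cap\{Z=\zeta\}$. The function $w$ is concave and nonnegative, and each chord contains a point with $X=0$. Since $\varphi(X)\le X^2/2+1/8$, the part of the chord with $\beta X\ge0$ shows that $w(\zeta)\ge\zeta^{1/2}$ for $\zeta\ge1/4$. Also $Z\ge0$ on $P_+$, because $\varphi(X)\ge|X|/2$.

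Let $\tau\le N_0$ be maximal with $A\Gamma([0,\tau])\subset P_+$, and let $\bar w$ be the horizontal length of the chord through $A\Gamma(\tau)$. All chords met during $[0,\tau]$ lie in $AK$. By (6) and concavity, they fill an area of at least $\tau\bar w/(6q)$. Hence
$$
\tau\bar w\le8qR^3,\qquad \bar w\le12qR.\tag{7}
$$
If $\tau=N_0$, then $Z\ge2R^2$ at time $\tau$. This gives $\tau\bar w\ge6\sqrt2\,qR^3$, contradicting (7).

The path therefore leaves $P_+$ at a time $\tau<N_0$, through an edge of some slope $\gamma$. Its right derivative there satisfies $dZ/dt\le(\gamma-\beta)\,dX/dt$. The exit point has $|X|\ge|\gamma|-1/2$ and its chord meets $X=0$, so $|\gamma-\beta|\le\bar w+1$. Now (6), (7) and $R\ge6$ give
$$
1\le3q^2\eta(\bar w+1)(\tau+2)\le3q^2\eta\,(8qR^3+24qR+6qR^2+2)\le33\eta q^3R^3\le\frac{7128}{8000}.
$$
This contradiction proves the lemma. ∎

*Proof of Theorem 1.* Assume $N\ge1$ and put
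$$
\mu=(2E/\kappa)^{1/2}\lambda/\epsilon,\qquad u_n=\lambda a^TBp_n/(\kappa\epsilon).
$$
The bound $H_n\le E$ gives $|x_n|\le\mu^2/2$ and $|u_n|\le\mu$. By (1),
$$
x_{n\pm1}-x_n=\pm u_n-(\sigma_n-f_n)/2.\tag{8}
$$
Since $|f_n|\le1/4$, a single step between two points of energy at most $E$ forces $3/8\le\mu+\mu^2$. Hence
$$
\mu>1/4.\tag{9}
$$
Lemma 2 therefore applies with $m=\lceil\mu\rceil+1\le9\mu$.

The numbers $\tilde v_n=v_0+f_1+\dots+f_n$ are congruent to $v_n$ modulo one, and their increments lie in $[\eta/2,\eta]$. If $N\ge2N_*$, Lemma 2 shows that
$$
[\tilde v_{N_*},\tilde v_{N-N_*}]\ \text{ misses }\mathcal F_Q\text{ and has length at least }(N-2N_*)\eta/2.\tag{10}
$$

Suppose that $720\mu\le\eta^{-1/3}$, so that $Q\ge4$. Let $q_0$ be the largest multiple of $4$ not exceeding $Q$. Every odd multiple of $1/q_0$ belongs to $\mathcal F_Q$, so the interval in (10) has length at most $4/Q$. Using $\eta^{-1/3}\ge80$, we obtain $N\le2N_*+8/(\eta Q)\le161m\eta^{-2/3}$. We have proved that
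$$
720\mu\le\eta^{-1/3}\quad\Longrightarrow\quad N\le1449\,\mu\,\eta^{-2/3}.\tag{11}
$$
Substituting for $\mu$ and $\eta$ gives the theorem, since $1449\sqrt2<2100$. ∎

## Appendix B. Proofs of the Remaining Results

### B.1 Theorem 2

Since $\mathcal C\ge1/2$, we may assume $\Lambda\le\lambda^{-2/3}$. Integrating over a ball of radius $\lambda$ centred on $\mathcal D$ gives $\int e^{-U}\ge c\lambda^r$. Hence $\mathbb Ee^{H_0/2}\le C\lambda^{-r}$. If $E$ is a sufficiently large constant times $\Lambda$, the event
$$
\mathcal G=\{H_0+\Delta+\xi\le E\}
$$
has probability at least $1-C\lambda^2$. On $\mathcal G$, every point between $0$ and $J$ has energy at most $E$. Define $\mu$ as in Appendix A.

Let the patch $O$ have centre $\theta^*$ and radius $\rho$. Put
$$
\psi(\theta)=(1-2\|\theta-\theta^*\|/\rho)_+,\qquad \Psi=|\psi(\theta_J)-\psi(\theta_0)|.
$$
Weak convergence gives $\operatorname{var}\psi(\theta_0)\ge c$. Work on $\mathcal G\cap\{\Psi\ne0\}$, where one endpoint is within $\rho/2$ of $\theta^*$. By (1), a step from a point of $O$ has length at most $\epsilon(2E)^{1/2}+C\epsilon^2/\lambda$.

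If $\epsilon\le c\lambda^{1/2}$, the neighbour of that endpoint lies in $O$, so (8) and (9) hold. If $\nu_1$ is globally affine, they hold wherever the neighbour lies. In both cases $\epsilon\le C\lambda\Lambda^{1/2}$, and steps from $O$ have length at most
$$
\ell=C\epsilon\Lambda^{1/2}\le C\lambda\Lambda .
$$
Follow the trajectory from that endpoint until it leaves $O$ or reaches the other endpoint. Let $n\le L$ be the number of steps taken. Then $\Psi\le2n\ell/\rho$: either the trajectory has left $O$, so that $n\ell\ge\rho/2$, or the Lipschitz bound on $\psi$ applies.

If $\epsilon$ is below the threshold of Theorem 1, then $\Psi^2\le\Psi\le CL\Lambda\lambda^{4/3}$. Otherwise Theorem 1, applied in the appropriate time direction, gives $n\ell\le C\Lambda\lambda^{1/3}$. Then
$$
\Psi^2\le C(L\ell)(n\ell)\le CL\Lambda^2\lambda^{4/3}.
$$
Adding the contribution of $\mathcal G^c$ gives $\mathrm{gap}\le C\Lambda^2\lambda^{4/3}\,\mathbb E(1+L)$. ∎

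### B.2 Theorem 3

For large step sizes, we need to know that long gaps in $\mathcal F_Q$ are rare.

**Lemma 3.** *Let $Q\ge10$ and $u>0$. The set of $v\in[0,1)$ for which $[v,v+4u]$ contains an interval of length $u$ missing $\mathcal F_Q$ has measure at most $C/(uQ^2)$.*

*Proof.* By Dirichlet's approximation theorem, every real $\alpha$ is within $10/(qQ)$ of a reduced fraction $b/q$ with $q\le Q/10$. We claim that $b/q$ is within $4/(qQ)$ of $\mathcal F_Q$.

This is clear if $4\mid q$. Otherwise choose $b',q'$ with $b'q-bq'=1$, and consider the fractions $(ib+jb')/(iq+jq')$. Take $j=1$ if $q$ is odd and $j=2$ if $q\equiv2\pmod4$. Among any four consecutive integers $i$, one gives a reduced fraction with denominator divisible by $4$; in the second case every odd $i$ does. We can therefore choose the denominator in $(Q-4q,Q]\subset[Q/2,Q]$. The distance to $b/q$ is $j/\{q(iq+jq')\}\le4/(qQ)$, as claimed.

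It follows that $\operatorname{dist}(\alpha,\mathcal F_Q)\ge u/4$ implies $q\le56/(uQ)$. Modulo one, such $\alpha$ have measure at most
$$
\sum_{q\le56/(uQ)}q\cdot\frac{20}{qQ}\le\frac{1120}{uQ^2}.
$$
They include the middle half of every gap of length at least $u$. The set in the lemma is covered by these gaps, each extended to the left by $4u$, and the extension multiplies their lengths by at most five. ∎

*Proof of Theorem 3.* We may assume $\Lambda\le\lambda^{-1/4}$. Define $E$, $\mathcal G$ and $\mu$ as above, with $\kappa=1$. On $\mathcal G$, the trajectory satisfies $|z_j|\le\lambda E\le C\lambda^{3/4}$ and $|y|\le(2E)^{1/2}$. In particular $|f_n|\le1/4$. If $\mu\le1/4$, then (8) shows that the chain does not move on $\mathcal G$, and $\mathrm{gap}\le C\lambda^2$. So assume $\mu>1/4$. By (1), each step then changes $y$ by at most
$$
\ell=C\lambda\Lambda/\mu .
$$

For $1\le t\le\frac23\log(1/\lambda)$, define
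$$
I_t=[(t+1/2)^{-1},t^{-1}],\qquad O_t=\{y\in I_t,\ \max_j|z_j|\le\lambda E\}.
$$
We have $-\partial V/\partial z_j=\delta\omega(y)\cos z_j-z_j$ and $e^{-1/2}>0.6$. For small $\lambda$, the set $O_t$ is therefore a tilted patch for each of the five constraints, with $g_t=1.1\,\delta e^{-t}$.

Let $\psi_t(y)$ rise linearly from $0$ to $1$ across the middle third of $I_t$ and be constant on either side. Its Lipschitz constant is at most $Ct^2$. Its variance is bounded below uniformly in $t$, since it equals $0$ for $y\le0$ and $1$ for $y\ge1$. Let $\Psi_t$ be its absolute change in one transition.

Suppose that $720\mu\le(g_t\lambda)^{-1/3}$. By (11), a run of consecutive points in $O_t$ has at most $\bar N_t=1449\mu(g_t\lambda)^{-2/3}$ steps. Passing between two values of $\psi_t$ requires crossing the corresponding subinterval of $I_t$ in one run, with one further step at each end. Thus, on $\mathcal G$,
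$$
\Psi_t\le Ct^2\ell\min(L,\bar N_t),\qquad \Psi_t^2\le Ct^4\ell^2\bar N_tL.\tag{12}
$$
Put $\mu_1=(g_1\lambda)^{-1/3}/720$. There are four cases.

*Case 1: $\mu\ge\lambda^{-1/2}$.* The step bound alone gives $\Psi_1^2\le\Psi_1\le C\ell L\le C\Lambda\lambda^{3/2}L$.

*Case 2: $\mu_1\le\mu<\lambda^{-1/2}$.* Choose $t\ge1$ with $g_t\lambda=(720\mu)^{-3}$. Then $g_t\ge c\lambda^{1/2}$, so $t$ is in the permitted range. Since $\bar N_t\le C\mu^3$, (12) gives
$$
\Psi_t^2\le C\Lambda^6\lambda^2\mu L\le C\Lambda^6\lambda^{3/2}L.
$$

*Case 3: $\lambda^{-1/6}\le\mu<\mu_1$.* With $t=1$, (12) gives
$$
\Psi_1^2\le C\Lambda^2\lambda^{4/3}\mu^{-1}L\le C\Lambda^2\lambda^{3/2}L.
$$

*Case 4: $1/4<\mu<\lambda^{-1/6}$.* Take $t=1$ and $\eta=g_1\lambda$. The quantities in Lemma 2 satisfy $Q\asymp\lambda^{-1/3}/\mu$ and $N_*\asymp\lambda^{-1/3}\mu$. Put $n_0=\lambda^{-1/2}\mu^2$. For small $\lambda$, we have $Q\ge10$ and $4N_*\le n_0\le\lambda^{-5/6}$.

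Let $\mathcal A=\mathcal G\cap\{\Psi_1\ne0\}$. On $\mathcal A$, the trajectory comes within $\ell$ of the middle third of $I_1$. Since $(\bar N_1+2)\ell\le C\Lambda\lambda^{1/3}=o(1)$, the run containing that point cannot reach either end of $I_1$. The whole trajectory from $0$ to $J$ therefore lies in $O_1$.

Suppose also that $J\ge n\ge n_0$, and apply (10) to the first $n$ steps. For each of the five constraints, the initial value $v_0$ lies, modulo one, in the set of Lemma 3 with $u=n\eta/4$. By (8), these five values are independent and normal given $\theta_0$, with standard deviation $\lambda/\epsilon\ge c\Lambda^{-1/2}$. Modulo one, each has density at most $C\Lambda^{1/2}$. The same argument applies backwards, so
$$
\Pr(\mathcal A,\ |J|\ge n)\le C\Lambda^{5/2}(n\eta Q^2)^{-5}\le C\Lambda^{5/2}\lambda^{5/6}(n_0/n)^5 .
$$
Summing this tail gives
$$
\mathbb E(J^2;\mathcal A)\le n_0\,\mathbb EL+C\Lambda^{5/2}\lambda^{5/6}n_0^2\le C\Lambda^{5/2}n_0\,\mathbb E(1+L).
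$$
Since $\Psi_1\le C\ell|J|$ and $\ell^2n_0\le C\Lambda^2\lambda^{3/2}$, we obtain $\mathbb E(\Psi_1^2;\mathcal G)\le C\Lambda^{9/2}\lambda^{3/2}\,\mathbb E(1+L)$.

In every case, adding the contribution of $\mathcal G^c$ gives $\mathrm{gap}\le C\Lambda^6\lambda^{3/2}\,\mathbb E(1+L)$. ∎

### B.3 Proposition 1

Here $f_n=0$, so $\Gamma$ is straight. Choose $k_0$ so that its slope $\alpha$ lies in $[0,1)$. By (8) and $\epsilon\le\lambda$, the density of $\alpha$ is bounded by an absolute constant.

Call $\lfloor(2|Y|)^{1/2}\rfloor$ the *level* of a point of $S$. The maps $\iota$ and $W$ preserve levels. The maps $T^{\pm1}$ change them by at most one, because $|X|\le(2|Y|)^{1/2}$. At the start of segment $n$,
$$
2|Y|=X^2+2|x_n|,\qquad u_n=\alpha-\sigma_nX,\qquad 2H_n=(\epsilon/\lambda)^2(u_n^2+2|x_n|).
$$
Thus $(\lambda/\epsilon)(2H_n)^{1/2}$ differs from the level by at most two. It suffices to show that the level varies by $O_P(\log^2N)$ along the first $N$ segments.

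Let $d_i$ be the partial quotients of $\alpha$ and $b_i/q_i$ its convergents. The denominators grow at least geometrically, and consecutive ones are coprime. Hence there is $1\le k\le C\log N$ with $q_k$ odd and $|q_k\alpha-b_k|\le1/(2N)$. For a suitable sign and some $j\in\{0,1,2,3\}$, the matrix with columns
$$
(q_k,b_k)^T,\qquad \pm(q_{k-1},b_{k-1})^T+j(q_k,b_k)^T
$$
belongs to $G$. Its word length in $SL_2(\mathbb Z)$ is $O(d_1+\dots+d_k)$. The same holds in the generators of $G$, since $G$ has finite index. Its inverse is therefore the derivative of an automorphism $A$ that changes levels by $O(d_1+\dots+d_k)$.

The path $A\Gamma$ has constant vertical speed $|q_k\alpha-b_k|$, so it travels a vertical distance of at most $1/2$. Every cylinder has height at least $1/2$, and adjacent cylinders have consecutive levels. The level along $A\Gamma$ thus varies by at most two, and the level along $\Gamma$ varies by $O(d_1+\dots+d_k)$.

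Finally, the Gauss measure is invariant under the continued fraction map and comparable to Lebesgue measure, so $\Pr(d_i>u)\le C/u$ for every $i$. A union bound gives $\max_{i\le C\log N}d_i=O_P(\log N)$. Hence $d_1+\dots+d_k=O_P(\log^2N)$. ∎
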